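# Linear Transformers Overfit Benignly In-Context on at Most $d+\Theta(d/\log d)$ Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer overfits benignly in-context if it reproduces every label in its prompt, including the flipped ones, and still classifies new examples almost optimally. Frei and Vardi showed that a pre-trained one-layer linear transformer does so on $d$-dimensional Gaussian mixtures with signal strength $R$, for prompts of length up to about $d/R^2$. We determine how long the prompt can be under the best choice of weights. With flip rate $p$ and unrestricted depth, there is a sharp threshold at
$$d+\frac{d}{8p(1-p)\log d}$$
examples. Above it, no linear transformer memorizes its prompt. Below it, a single-head transformer of logarithmic depth overfits benignly whenever the task is learnable. For a fixed depth $L\ge2$ and moderately strong signal, the threshold has order $d/(\log d)^{2/(3^L-3)}$, so every additional layer helps. For one layer it has order $d/\max(R^2,\log d)$, so the prompt length obtained by Frei and Vardi is optimal up to logarithmic factors.

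## 1 Introduction

A model that learns in-context can be asked about a new example, or about an example whose label is already in the prompt. When labels are noisy, these two questions call for different behavior. Prediction requires averaging the noise away, while recall requires keeping it.

Frei and Vardi [FV24] showed that linear attention can do both, and named the phenomenon *benign overfitting in-context*. Their prompts contain $M$ examples from a Gaussian mixture in $\mathbb R^d$ whose means have norm $R$, and each label is flipped with probability $p$. Their one-layer transformer, pre-trained by gradient descent, memorizes the prompt when $M\le d/(R^2\operatorname{polylog}d)$. This leaves open whether the restriction comes from the analysis, the pre-training, the single layer, or linear attention itself.

We answer this with lower bounds that hold for all weights, and hence for all pre-training procedures, together with matching constructions.

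| Depth | Threshold on the prompt length $M$ |
|---|---|
| $1$ | order $d/\max(R^2,\log d)$ |
| $2$ | order $d/(\log d)^{1/3}$ |
| $3$ | order $d/(\log d)^{1/12}$ |
| fixed $L\ge2$ | order $d/(\log d)^{2/(3^L-3)}$ |
| unrestricted | $d+(1+o(1))\,d/(8p(1-p)\log d)$ |

The three middle rows are stated for $\log d\le R\le d^{o(1)}$. Theorem 2 covers a wider range.

Our first contribution is the last row. The lower bound permits any width, any number of heads and exact real arithmetic. The construction stacks the attention layer of [FV24], and it relies on the query attending to itself. If the query is masked, as is common in theoretical work, then $M=o(d)$ is necessary at every depth.

Our second contribution is the hierarchy in the other rows. Here the output is a polynomial in about $d^2$ variables with no assumed symmetry, and we must show that its sign is wrong with a probability that may be as small as $d^{-o(1)}$. We reduce this to a question about a bounded number of statistics, and construct a coupling under which a clean and a flipped example have nearly the same statistics.

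## 2 Related Work

**In-context classification.** The model and the definition of benign overfitting come from [FV24], the closest earlier work. Magen and Vardi [MV25] weakened its pre-training requirements for generalization. Shen et al. [SZYS24] analyzed the training dynamics, and Yoon and Yun [YY26] treated multiple classes. Benign overfitting in-context was explored empirically in [CBL26], and for looped transformers in regression in [Loop26]. We know of no earlier result that limits the prompt length in this problem for all weights, or that attains benign overfitting in it with $M=\Omega(d)$.

**Depth in linear transformers.** Von Oswald et al. [vO+23] introduced the whitening iteration GD++. Vladymyrov et al. [VOSG24] proved that it solves least squares in logarithmic depth, and that masked linear transformers are linear in the query. We use both ideas. Gatmiry et al. [GSRJK24] obtained depth lower bounds for regression from the growth of polynomial degree with depth. Counting degrees is also our starting point at fixed depth.

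**Memorization and benign overfitting.** The scale $d/\log d$ is classical for Hebbian memories [MPRV87]. Recall in linear attention has been studied through the size of the state [A+24] and through key–value capacity [G+26]. In our problem the keys come from a prescribed mixture, and the same weights must also generalize. Benign overfitting of linear classifiers on noisy mixtures is studied in [CL21, HVZ25].

**Techniques.** Our symmetrization follows the idea of Minsky and Papert [MP69], combined with hypercontractivity on the orthogonal group [EKLM24]. Our second-moment lemma adapts the argument of [GLTZ17] for random orthonormal bases.

## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $A^+$ for the pseudoinverse, $\wedge$ and $\vee$ for minimum and maximum, and $\Phi$ for the standard normal distribution function. Logarithms are natural. Limits are taken as $d\to\infty$, with $p\in(0,1/2)$ fixed and $M,R$ depending on $d$. "W.h.p." means with probability tending to one. Positive constants $c,C$ do not depend on $d$ or on the weights.

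### 3.2 Setting

We use the test distribution from the benign overfitting theorem of [FV24], writing $R$ for their $\tilde R$. Independently draw
$$\mu\sim\mathsf{Unif}(R\,\mathbb S^{d-1}),\qquad \tilde y_i\sim\mathsf{Unif}\{\pm1\},\qquad z_i\sim\mathsf N(0,I_d),\qquad i\le M+1.$$
Set $x_i=\tilde y_i\mu+z_i$, and obtain $y_i$ by flipping $\tilde y_i$ independently with probability $p$. Let $X\in\mathbb R^{M\times d}$ and $y,\tilde y\in\mathbb R^M$ collect the first $M$ examples, and put
$$S=X^\top X,\qquad b=X^\top y.$$

A prompt with query $x$ is encoded as
$$E=\begin{pmatrix}x_1&\cdots&x_M&x\\ y_1&\cdots&y_M&0\end{pmatrix}.$$
An *$L$-layer linear transformer* applies a linear embedding $E_0=W^{\rm in}E$ of any dimension, followed by the layers
$$E_\ell=E_{\ell-1}+\sum_h W^V_{\ell,h}E_{\ell-1}\,D\,E_{\ell-1}^\top W^{KQ}_{\ell,h}E_{\ell-1}.$$
Its output $f(x)$ is a linear functional of the last column of $E_L$. It is *unmasked* if $D=I$, as in [FV24], and *masked* if $D=\operatorname{diag}(1,\dots,1,0)$. The weights may depend on $d,M,R,p$ and on pre-training data, but not on the test task. We condition on them throughout. The model $b^\top Wx/M$ trained in [FV24] is a special case with $L=1$.

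Let $\mathsf{Mem}$ be the event that $y_if(x_i)>0$ for all $i\le M$. A sequence of transformers *overfits benignly* if
$$\mathbb P(\mathsf{Mem})\to1\qquad\text{and}\qquad\mathbb P\big(y_{M+1}f(x_{M+1})\le0\big)\to p.$$

We use two assumptions.

- **(A1)** $M\to\infty$ and $R\to\infty$.
- **(A2)** $MR^4/d\to\infty$.

These only say that the task is learnable. With bounded $M$, all labels are flipped with constant probability. The other two conditions are required by the lower bound of [GV19], as discussed in [MV25].

## 4 Main Results

### 4.1 Unrestricted Depth

**Theorem 1.** *Fix $\delta\in(0,1)$ and let $m_*=d/(8p(1-p)\log d)$.*

*(a) If $M\ge d+(1+\delta)m_*$, then $\mathbb P(\mathsf{Mem})\to0$ for every $R$ and every sequence of linear transformers. The same holds for arbitrary measurable functions of $(S,b,x)$.*

*(b) If $M\le d+(1-\delta)m_*$ and (A1)–(A2) hold, then an unmasked transformer with one head per layer, embedding dimension $d+1$ and depth $O(\log(dR))$ overfits benignly.*

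We note three consequences.

- **The threshold does not depend on the signal.** The condition $MR^2\ll d$ of [FV24] disappears. An arbitrary nonlinear read-out of the query token would not move the threshold.

- **The obstruction is not separability.** For $M\le(2-\delta)d$ the prompt is linearly separable w.h.p., by Cover's theorem [Cov65] applied orthogonally to $\mu$. At $M=1.01d$, for example, no linear transformer of any depth implements the max-margin classifier or any other separator.

- **The query must attend to itself.** A masked transformer outputs $v^\top x$, with $v$ determined by the examples. On $\mathsf{Mem}$, each flipped example satisfies $v^\top\mu<y_iv^\top z_i$. Averaging over these examples gives $v^\top\mu/\|v\|\le(1+o(1))\sqrt{d/(pM)}$ w.h.p. The conditional test error is
$$p+(1-2p)\,\Phi(-v^\top\mu/\|v\|),\tag{1}$$
so benign overfitting forces $M=o(d)$.

### 4.2 Fixed Depth

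Let $k=(3^L-1)/2$, and define
$$M_1=\frac d{R^2\vee\log d},\qquad M_L=\frac{d}{(\log d)^{1/(k-1)}\wedge(R^4\log d)^{1/(k+1)}}\quad(L\ge2).$$

**Theorem 2.** *Fix $L\ge1$ and assume (A1)–(A2).*

*(a) If $M/M_L\to\infty$, then every sequence of $L$-layer linear transformers, masked or unmasked, has $\limsup\mathbb P(\mathsf{Mem})\le1-c$. Here $c>0$ depends only on $L$ and $p$.*

*(b) Suppose $M/M_L\to0$, and if $L\ge2$ suppose also that $R\le d^{1/(4k)}$. Then a masked $L$-layer transformer overfits benignly.*

*(c) If $L\ge2$ and $M=o\big(d/(\log d)^{3/(k-1)}\big)$, then a masked $L$-layer transformer overfits benignly with no upper bound on $R$.*

The theorem separates the roles of pre-training and depth.

- No change to the pre-training of a one-layer model can improve the prompt length in [FV24] by more than logarithmic factors.
- A second layer gives a polynomial improvement in their regime $R=d^\beta$, $\beta\in(1/4,1/2)$. The threshold rises from order $d^{1-2\beta}$ to between $d/\log d$ and $d/(\log d)^{1/3}$.
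- Width cannot replace depth. For $\log d\le R\le d^{o(1)}$ there are prompt lengths at which $L+1$ layers of width $O(d)$ succeed and $L$ layers of any width fail.

## 5 Proof Sketch

A linear transformer sees the examples only through $(S,b)$. Rotations of $\mathbb R^M$ that fix $y$ and $\tilde y$ preserve both $(S,b)$ and the law of $X$. After applying a random such rotation, an example with $\tilde y_i=1$ and $y_i=\pm1$ has the form
$$c_\pm+\gamma_\pm Y^\top\theta,$$
where $Y$ is a Gaussian matrix and $\theta$ is a uniform unit vector. Recalling its label is a test between two distributions with different centers. A second-moment argument shows that memorization requires this test to have error $O(1/M)$.

For $M>d$ the two distributions overlap. Near the threshold, every test has error at least
$$\exp\Big(-\frac{(1+o(1))\,d}{8p(1-p)(M-d)}\Big),$$
and comparing this with $1/M$ gives $m_*$. The matching construction computes
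$$b^\top(S+xx^\top)^+x+\frac{2\eta}{MR^2}\,b^\top x\tag{2}$$
for a small $\eta$. The first term is the least-squares fit to all $M+1$ tokens, including the query with its placeholder label $0$. On a repeated example it compromises between $y_i$ and $0$, and has the sign of $y_i$. On a new example it nearly interpolates the $0$, so the second term decides.

At fixed depth, we average the output over rotations of $\mathbb R^d$. Hypercontractivity shows that this increases error probabilities by at most a constant factor. The average depends on the query through $O(k)$ linear and quadratic statistics. We write $\theta=g/\|g\|$ with $g$ Gaussian, and shift $g$ so that the linear statistics of the two types of example agree. The quadratic statistics barely move. When $M\gg M_L$ the shift has squared norm $o(\log d)$, which is too small to turn an error of $O(1/M)$ into a constant one.

## 6 Conclusion

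We located the longest prompt on which linear attention can overfit benignly, sharply at unrestricted depth and up to constants at each fixed depth. For $L\ge2$ and $R>d^{1/(4k)}$, our fixed-depth bounds differ by a factor of three in the exponent of $\log d$.

The constructions use explicit weights, and we do not show that gradient descent finds them. The lower bounds use the tokenization of [FV24]. They do not cover biases, positional encodings, causal masks or nonlinearities between layers. It would be interesting to learn which of these changes first moves the threshold of Theorem 1.

## Appendix A. Properties of linear transformers

**Lemma A.1.** *Let $k=(3^L-1)/2$.*

*(i) The output of an $L$-layer transformer is a polynomial $f(S,b,x)$ that is odd in $x$. Each monomial has some degree $j\le k$ in $(S,b)$, and degree at most $2(k-j)+1$ in $x$. In the masked case $f$ is linear in $x$.*

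*(ii) For every polynomial $r$ of degree at most $k-1$, a masked $L$-layer transformer of width $(k+1)(d+1)$ outputs $b^\top r(S)x$.*

*Proof.* Let $G=EDE^\top$, $k_0=0$ and $k_{\ell+1}=3k_\ell+1$, so that $k_L=k$. By induction $E_\ell=A_\ell E$, where
$$A_{\ell+1}=A_\ell+\sum_hW^V_{\ell+1,h}A_\ell GA_\ell^\top W^{KQ}_{\ell+1,h}A_\ell.$$
Thus $A_\ell$ is a polynomial of degree at most $k_\ell$ in the entries of $G$. Hence $f=v(G)^\top x$ with $\deg v\le k$. The blocks of $G$ are $S$ (masked) or $S+xx^\top$ (unmasked), $b$, and the constant $M$. This proves (i).

For (ii), let $\Pi=\operatorname{diag}(I_d,0)$ and use blocks of dimension $d+1$ indexed by $0,\dots,k$. We arrange that after layer $\ell$, block $j$ holds $(G\Pi)^jE$ for $j\le k_\ell$ and is zero otherwise. A head with value block $i$, key block $i'$, query block $i''$ and key–query matrix $\Pi$ produces $(G\Pi)^{i+i'+i''+1}E$. So the next layer can fill all blocks up to $3k_\ell+1$. For $j\ge1$ the bottom-right entry of $(G\Pi)^jE$ is $b^\top S^{j-1}x$, and the read-out combines these entries. ∎

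Fix $L$. For $f$ as in Lemma A.1(i), let
$$\bar f(S,b,x)=\mathbb E_U f(USU^\top,Ub,Ux),$$
where $U$ is Haar distributed on $O(d)$.

**Lemma A.2.**

*(i) If the law of $(S,b,x)$ is invariant under this action and $d$ is large, then $\mathbb P(\bar f\le0)\le C_k\,\mathbb P(f\le0)$, where $C_k$ depends only on $k$. The same holds for $-f$.*

*(ii) For fixed $(S,b)$, the function $\bar f$ is a polynomial of bounded degree in*
$$b^\top S^jx\quad(0\le j\le k-1),\qquad x^\top S^jx\quad(0\le j\le k-2).$$
*If $k=1$, then $\bar f$ is a constant multiple of $b^\top x$.*

*Proof.* We use [EKLM24, Theorem 2.4]: a polynomial $F$ of degree $j\le cd$ in the entries of a Haar matrix in $SO(d)$ satisfies $\|F\|_{L^4}\le C^j\|F\|_{L^2}$. For $j\le2k+1$, Hölder's inequality then gives $\|F\|_{L^1}\ge c_k\|F\|_{L^2}$. If $\mathbb EF\le0$, then
$$\tfrac12\|F\|_{L^1}\le\mathbb E\big[|F|\,\mathbf 1(F\le0)\big]\le\|F\|_{L^2}\,\mathbb P(F\le0)^{1/2}.$$
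So $\mathbb P(F\le0)\ge c_k^2/4$, which also holds when $F=0$.

The function $U\mapsto f(USU^\top,Ub,Ux)$ has degree at most $2k+1$. If $\bar f(S,b,x)\le0$, its mean is nonpositive on one of the two components of $O(d)$. It is therefore nonpositive with probability at least $c_k^2/8$. Integrating over $(S,b,x)$ proves (i).

Averaging preserves the degrees in $S$, $b$ and $x$. By the first fundamental theorem for $O(d)$ [Wey39], invariant tensors are spanned by complete pairwise contractions. So $\bar f$ is a combination of products of $\operatorname{tr}S^j$, $b^\top S^jb$, $b^\top S^jx$ and $x^\top S^jx$ that obey the degree bounds of Lemma A.1.

Every factor $b^\top S^jx$ has $j\le k-1$, and each product contains such a factor because it is odd in $x$. A product that also contains $x^\top S^ix$ has degree at least three in $x$. Its degree in $(S,b)$ is then at most $k-1$, which gives $i\le k-2$. ∎

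## Appendix B. Properties of the prompt

Assume $M\to\infty$. W.h.p. the four values of $(\tilde y_i,y_i)$ have frequencies within $M^{-1/3}$ of their expectations. Whenever we use the decomposition below, we condition on such labels. Put
$$\beta=\frac{y^\top\tilde y}M\to1-2p,\qquad\sigma^2=1-\beta^2\to4p(1-p),\qquad h_1=\frac{\tilde y}{\sqrt M},\qquad h_2=\frac{y-\beta\tilde y}{\sigma\sqrt M}.$$
Let $n=M-2$, and let the columns of $Q\in\mathbb R^{M\times n}$ complete $h_1,h_2$ to an orthonormal basis. The rows $q_i$ of $Q$ satisfy $q_i^\top q_j=\mathbf 1(i=j)+O(1/M)$. Define
$$w_1=X^\top h_1,\qquad w_2=X^\top h_2,\qquad Y=Q^\top X,\qquad T=(w_1,w_2,Y).$$
Then $w_1-\sqrt M\mu$, $w_2$ and $Y$ are standard Gaussian, and are independent of each other and of $\mu$. Moreover,
$$S=w_1w_1^\top+w_2w_2^\top+Y^\top Y,\qquad b=\sqrt M(\beta w_1+\sigma w_2).\tag{3}$$

Multiplying $Y$ on the left by an independent Haar matrix changes neither its law nor (3). We may therefore generate the examples as
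$$x_i=h_{1i}w_1+h_{2i}w_2+Y^\top Oq_i,$$
with $O$ Haar on $O(n)$ and independent of $T$. An example with $(\tilde y_i,y_i)=(1,\pm1)$ is then $c_\pm+\gamma_\pm Y^\top\theta_i$, where $\theta_i=Oq_i/\|q_i\|$ and
$$c_\pm\in\operatorname{span}(w_1,w_2),\qquad c_+-c_-=\kappa w_2,\qquad\kappa=\frac2{\sigma\sqrt M},\qquad\gamma_\pm=1-O(1/M).$$
Given $T$, the output is a fixed function of the query. For $\theta$ uniform on $\mathbb S^{n-1}$, let
$$\varepsilon_\pm(T)=\mathbb P_\theta\big(\pm f(c_\pm+\gamma_\pm Y^\top\theta)\le0\big),\qquad\varepsilon=\varepsilon_++\varepsilon_-.$$

**Lemma B.1.** *For every measurable $f(S,b,x)$, we have $\mathbb P(\mathsf{Mem}\mid T)\le C/(M\varepsilon(T))$.*

*Proof.* Condition on $T$. For each $i$ with $\tilde y_i=1$, let $\chi_i(\theta_i)$ indicate an error on example $i$. Their sum $N$ has $\mathbb EN\ge cM\varepsilon$.

For $i\ne j$, the inner product $t=\theta_i^\top\theta_j$ is deterministic and $O(1/M)$. By the Funk–Hecke and Laplace formulas, conditional expectation from $\theta_j$ to $\theta_i$ multiplies spherical harmonics of degree $l$ by
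$$P_l(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\zeta\big)^l,$$
where $\zeta$ is a coordinate of a uniform point of $\mathbb S^{n-2}$. We have $P_1(t)=t$. The quantity in parentheses has modulus at most one, so $|P_l(t)|\le t^2+1/(n-1)$ for $l\ge2$. Therefore
$$|\operatorname{Cov}(\chi_i,\chi_j)|\le\frac CM\sqrt{\mathbb E\chi_i\,\mathbb E\chi_j}.$$
Summing gives $\operatorname{Var}N\le C\,\mathbb EN$, and Chebyshev's inequality bounds $\mathbb P(N=0)$. ∎

**Lemma B.2.** *Let $\rho=\varphi(XX^\top)y$ for a deterministic scalar function $\varphi$. W.h.p.,*
$$\|\rho\|_\infty\le(1+o(1))\sqrt{2\log M/M}\,\|\rho\|.$$

*Proof.* Rotations of $\mathbb R^M$ that fix $h_1,h_2$ preserve the law of $X$ and rotate $\rho$. So $Q^\top\rho$ has a rotationally invariant law. We have $|\rho_i|\le C\|\rho\|/\sqrt M+|q_i^\top Q^\top\rho|$. A coordinate of a uniform point of $\mathbb S^{n-1}$ exceeds $t/\sqrt n$ in absolute value with probability at most $2e^{-t^2/2}$. Take $t^2=2\log M+\sqrt{\log M}$ and a union bound. ∎

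**Lemma B.3.** *Assume (A1)–(A2), so that $\nu:=1/R+\sqrt{d/(MR^4)}\to0$. Then*
$$\frac{b^\top x_{M+1}}{MR^2}=(1-2p)\tilde y_{M+1}+o_P(1).$$
*If $M\le2d$, then w.h.p., for all $i\le M$,*
$$y_ib^\top x_i\ge d/2-MR^2\big(2+C\nu\sqrt{\log d}\big).$$

*Proof.* The vector $b-M\beta\mu$ is $\mathsf N(0,MI)$. Hence $b^\top x_{M+1}=M\beta R^2\tilde y_{M+1}+O_P(MR+\sqrt{Md})$, which gives the first claim.

For the second, $b_{-i}=b-y_ix_i$ is independent of $z_i$. Gaussian tail bounds give, w.h.p. for all $i$,
$$\|x_i\|^2\ge \frac d2,\quad|b_{-i}^\top\mu|\le2MR^2,\quad\|b_{-i}\|\le CMR^2\nu,\quad|b_{-i}^\top z_i|\le2\|b_{-i}\|\sqrt{\log d}.$$
Substitute these into $y_ib^\top x_i=\|x_i\|^2+y_ib_{-i}^\top x_i$. ∎

## Appendix C. Proof of Theorem 1

Write $m=M-d$.

### C.1 The lower bound

Here $n>d+2$. The matrix $(Y^\top Y)^{-1/2}Y^\top$ has orthonormal rows. After multiplication by $(Y^\top Y)^{-1/2}$, the two query distributions are therefore translates of the densities
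$$C_{n,d}\,\gamma_\pm^{2-n}\big(\gamma_\pm^2-\|\xi\|^2\big)_+^{(n-d-2)/2},\qquad\xi\in\mathbb R^d.$$
Their centers are at distance $\Delta$, where $\Delta^2=\kappa^2w_2^\top(Y^\top Y)^{-1}w_2$.

Call the translated densities $\varphi,\varphi'$, ordered so that their radii satisfy $\gamma\le\gamma'$. On the half-space of points closer to the center of $\varphi'$, we have $\varphi'\ge(\gamma/\gamma')^{n-2}\varphi\ge c\varphi$. Hence
$$\varepsilon(T)\ge\int\varphi\wedge\varphi'\ge c\,\mathbb P_\theta\big(\gamma\,e_1^\top\theta\ge\Delta/2\big).$$

The variable $w_2^\top(Y^\top Y)^{-1}w_2$ is distributed as a ratio $\chi^2_d/\chi^2_{m-1}$ of independent chi-squares. So w.h.p.,
$$\frac{n\Delta^2}{4\gamma^2}=(1+o(1))\frac d{\sigma^2m}\le(1+o(1))\frac{2\log d}{1+\delta}.$$
Write $\theta=g/\|g\|$ with $g$ standard Gaussian. The event $\|g\|>(1+n^{-1/4})\sqrt n$ has probability at most $e^{-\sqrt n/2}$. The Gaussian lower tail estimate then gives $\varepsilon(T)\ge d^{-1/(1+\delta)-o(1)}$ w.h.p. Thus $M\varepsilon(T)\to\infty$ in probability, and Lemma B.1 proves (a).

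### C.2 The construction

Let $X'$ be $X$ with the query appended, and put $y'=(y,0)$ and $K=X'X'^\top$. An unmasked layer with $W^V=\operatorname{diag}(aI_d,a')$ and $W^{KQ}=\operatorname{diag}(I_d,0)$ performs
$$X'\leftarrow(I+aK)X',\qquad y'\leftarrow(I+a'K)y',$$
where $K$ is computed from the current $X'$.

**The initial spectrum.** W.h.p., for all queries $x_1,\dots,x_{M+1}$, the nonzero eigenvalues of $K$ lie in $[d^{-5},\Lambda_0]$ with $\Lambda_0=d^3R^2$. The upper bound follows from the Frobenius norm.

For the lower bound, consider the rows of $X$ if $M\le d$ and its columns otherwise. Given $\mu$ and the labels, each is within $d^{-2}$ of the span of the others with probability at most $d^{-2}$. The inverse squared distances sum to the sum of the inverse squared singular values. So w.h.p. the nonzero eigenvalues of $S$ are at least $d^{-5}$. This handles repeated queries, since $S\preceq S+x_ix_i^\top\preceq2S$. For the new query, apply the same argument to $M+1$ examples.

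**The layers.** Choose $\eta$ such that
$$\eta\to0,\qquad\eta\sqrt{\log d}\to\infty,\qquad\eta\nu\sqrt{\log d}\to0.$$
The first layer uses $(a,a')=(0,\eta/(MR^2))$.

The next $J=\lceil\log_2(d^9R^3)\rceil$ layers use $(a,a')=(-1/(3\Lambda_j),0)$, where $\Lambda_j=(4/9)^j\Lambda_0$ and $0\le j<J$. Each maps an eigenvalue $t\in[0,1]$ of $K/\Lambda_j$ to the eigenvalue $t'=t(3-t)^2/4$ of the new $K/\Lambda_{j+1}$. This satisfies
$$0\le1-t'=(1-t)^2(4-t)/4\le(1-t)^2.$$
Afterwards $K/\Lambda_J$ is within $e^{-dR}$ of the projection $P$ onto the column space of the original $X'$.

The last layer uses $(a,a')=(0,1/\Lambda_J)$. In terms of the original $K$ and $y'$, the bottom-right entry is
$$e_{M+1}^\top(I+P)\Big(I+\frac{\eta K}{MR^2}\Big)y'+o(1/d).$$
Since $PK=K$, this equals (2) up to $o(1/d)$. Denote the first term of (2) by $f_0(x)=e_{M+1}^\top Py'$.

### C.3 Memorization and generalization

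Let $P_X$ project onto the column space of $X$, and let $\rho=(I-P_X)y$. If $m\le0$, then $\rho=0$. Otherwise, the column space is spanned by $u=X\mu/R$ and $d-1$ independent standard Gaussian vectors, where $u-R\tilde y$ is standard Gaussian. Hence
$$\|\rho\|^2\overset d=\operatorname{dist}(y,\mathbb Ru)^2\cdot\operatorname{Beta}\big(\tfrac m2,\tfrac{d-1}2\big),\tag{4}$$
with independent factors.

Since $R\to\infty$, the first factor is at most $\|y-\beta u/R\|^2=(\sigma^2+o_P(1))M$. Thus $\|\rho\|^2\le(1-\delta+o(1))\sigma^2m_*$ w.h.p. Lemma B.2, applied to the indicator of $\{0\}$, gives $\|\rho\|_\infty\le\sqrt{1-\delta}+o(1)$. By the Sherman–Morrison formula on the range of $S$,
$$y_if_0(x_i)=\frac{1-y_i\rho_i}{1+(P_X)_{ii}}\ge\frac{1-\sqrt{1-\delta}}2-o(1)\qquad\text{for all }i\le M.$$
By Lemma B.3, the second term of (2) lowers these margins by at most $o(1)$. So $\mathbb P(\mathsf{Mem})\to1$.

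For the new query, let $y^\circ=(y,y_{M+1})$. Since the last entry of $y'$ is zero,
$$f_0(x_{M+1})=-\big((I-P)y^\circ\big)_{M+1}+y_{M+1}(I-P)_{M+1,M+1}.$$
The $M+1$ examples are exchangeable. By (4) with $M+1$ examples, the first term has second moment at most $(m+1)_+/M$. The second has mean absolute value $(m+1)_+/(M+1)$. Hence $f_0(x_{M+1})=O_P((\log d)^{-1/2})=o_P(\eta)$. Lemma B.3 now gives
$$f(x_{M+1})/\eta=2(1-2p)\tilde y_{M+1}+o_P(1),$$
so the test error tends to $p$. ∎

## Appendix D. Proof of Theorem 2

Put $\alpha=M/d$ and $s=MR^2/d$. Assumption (A2) says that $s/\sqrt\alpha\to\infty$. For $L\ge2$ let
$$\Xi=\alpha^{1-k}(1\wedge s)^{-2}=\alpha^{1-k}\vee\alpha^{-1-k}R^{-4}.$$
Then $M/M_L\to0$ if and only if $\Xi/\log d\to\infty$. Likewise, $M/M_L\to\infty$ if and only if $\Xi/\log d\to0$.

### D.1 The constructions

For $L=1$, take $f(x)=b^\top x$. Both $MR^2$ and $M\log d$ are $o(d)$, so Lemma B.3 proves (b).

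Let $L\ge2$. In both (b) and (c) we have $\alpha\to0$. With $u=X\mu/R$, write
$$K:=XX^\top/d=K_0+uu^\top/d.$$
Here $dK_0$ is Wishart with $d-1$ degrees of freedom. So w.h.p. $\|K_0-I\|\le C\sqrt\alpha$ and $\|u\|^2/d=(1+o(1))s$. The top eigenvalue of $K$ is therefore $\lambda_1=1+(1+o(1))s$. By interlacing, all the others are within $C\sqrt\alpha$ of $1$.

Let $\lambda_*$ be the median of $\lambda_1$, whose conditional law does not depend on $\mu$ or the labels. As $\sqrt{\lambda_1}$ is $d^{-1/2}$-Lipschitz in the Gaussian noise, $1-\lambda_1/\lambda_*=O_P((d\lambda_*)^{-1/2})$.

For (b), take $\pi(\lambda)=(1-\lambda)^{k-1}(1-\lambda/\lambda_*)$. Since $\lambda_*\le Cd^{1/(2k)}$, we have w.h.p.
$$\|\pi(K)\|\le C\,\Xi^{-1/2}+O_P(d^{-1/(2k)}).$$
For (c), take $\pi(\lambda)=(1-\lambda)^j(1-\lambda/\lambda_*)^{2j}$ with the integer $j=(k-1)/3$. Then $\|\pi(K)\|\le C\alpha^{j/2}+O_P(d^{-j})$.

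In both cases $\|\pi(K)\|=o_P((\log d)^{-1/2})$. Let $r(\lambda)=(1-\pi(\lambda))/\lambda$. By Lemma A.1(ii), a masked $L$-layer transformer outputs $v^\top x$ with
$$v=r(S/d)\,b/d=X^\top K^{-1}(I-\pi(K))y/d.$$
We have $Xv=y-\pi(K)y$, so Lemma B.2 gives $\mathbb P(\mathsf{Mem})\to1$. Also $\|v\|^2\le C\alpha$ w.h.p., and the Sherman–Morrison formula gives
$$v^\top\mu=\frac{R\,u^\top K_0^{-1}(I-\pi(K))y/d}{1+u^\top K_0^{-1}u/d}=(1-2p+o_P(1))\frac s{1+s}.$$
Thus $v^\top\mu/\|v\|\ge c(1\wedge s)/\sqrt\alpha\to\infty$ w.h.p. By (1), the test error tends to $p$. This proves (b) and (c).

### D.2 Reductions for the lower bound

We may pass to subsequences, because the final constant will depend only on $p$ and the constant $C_k$ of Lemma A.2.

First let $L=1$ and $s\to\infty$. Then $\|x_1\|^2=o_P(MR^2)$. Lemma B.3, applied to the other $M-1$ examples, shows that $b^\top x_1$ has the sign of $\tilde y_1$ w.h.p. Since $\bar f$ is a constant multiple of $b^\top x$, it errs w.h.p. conditionally on one of the events $(\tilde y_1,y_1)=(1,\pm1)$. Lemma A.2(i) gives $\mathbb P(\mathsf{Mem})\le1-p/(2C_k)+o(1)$.

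In the remaining case for $L=1$, we have $\alpha\log d\to\infty$ and we set $\Xi=1/\alpha$. From now on, then, $\Xi=o(\log d)$. By Theorem 1(a) we may assume $\alpha\le2$ and $\alpha\to\alpha_0$. Eventually $\alpha\ge1/\log d$, and $s\ge1/\log d$ if $L\ge2$.

In the notation of Appendix B, define
$$\Sigma=Y^\top Y/d,\qquad\Omega=(YY^\top/d-I_n)/\sqrt\alpha.$$
The empirical spectral law of $\Omega$ converges in probability to a compactly supported law $\mathcal L$ with infinite support. This is the semicircle law if $\alpha_0=0$ [BY88], and an affine image of the Marchenko–Pastur law otherwise. Call $T$ *good* if the following hold.

- **(G1)** $\|\Omega\|\le C$, and for $j\le2k$ the moment $n^{-1}\operatorname{tr}\Omega^j$ is within a fixed, slowly vanishing tolerance of $\int\omega^j\,d\mathcal L$.
- **(G2)** The Gram matrix of the vectors $n^{-1/2}\Omega^jYw_a/\|w_a\|$, for $a\in\{1,2\}$ and $0\le j<k$, has smallest eigenvalue at least $c$.
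- **(G3)** $\|w_1\|^2/(d(1+s))$ and $\|w_2\|^2/d$ are within $d^{-1/3}$ of one, and $|w_2^\top(\Sigma-I)^jw_1|\le\|w_1\|\log d$ for $0\le j<k$.

W.h.p. $T$ is good. Conditions (G1) and (G3) follow from the spectral limit and standard Gaussian bounds.

For (G2), the directions of $w_1,w_2$ are uniform and independent of each other and of $Y$. Given $Y$ satisfying (G1), the Gram entry indexed by $(a,j),(a',j')$ has variance at most $C\|Y^\top\Omega^{j+j'}Y\|_F^2/(nd)^2\le C/n$. Its mean tends to
$$\mathbf 1(a=a')\int(1+\sqrt{\alpha_0}\,\omega)\,\omega^{j+j'}\,d\mathcal L.$$
The weight $1+\sqrt{\alpha_0}\,\omega$ is nonnegative on the support of $\mathcal L$ and vanishes at no more than one point. So the limit is positive definite.

### D.3 The statistics of the query

Fix a good $T$ and write $\xi=x-c_-$. For $1\le j\le k-1$, define the polynomial $\phi_j$ by
$$\lambda\phi_j(\lambda)=\alpha^{-j/2}\big[(\lambda-1)^j-(-1)^j\big].$$
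These form a basis of the polynomials of degree at most $k-2$. Let $\Psi_j$ be the traceless part of $\Omega^j$. Then
$$Y\phi_j(\Sigma)Y^\top/d=\Psi_j+\psi_jI_n\quad\text{for a scalar }\psi_j\text{ with }|\psi_j|\le d^{o(1)}.\tag{5}$$

Call the signal *strong* if $L\ge2$ and $s>1/\alpha$, and *weak* otherwise. Let $\mathcal K$ be the span of the vectors $\Sigma^jw_a$ with $j\le k-2$ and $a\in\{1,2\}$. Define a subspace $\mathcal V$ and quadratic statistics $\zeta_j$ by
$$\begin{aligned}
\text{weak:}&\quad\mathcal V=\operatorname{span}\{S^jb:j<k\},&&\zeta_j(x)=\sqrt n\big(x^\top\phi_j(S/d)x/d-\psi_j\big),\\
\text{strong:}&\quad\mathcal V=\mathcal K+\mathbb R\,\Sigma^{k-1}b,&&\zeta_j(x)=\sqrt n\big(\xi^\top\phi_j(\Sigma)\xi/d-\psi_j\big).
\end{aligned}$$
By (3), $\mathcal V$ lies in the span of the $\Sigma^jw_a$ with $j<k$. By (G2), $Y$ is injective on that span. Choose a basis $(v_l)$ of $\mathcal V$ for which the vectors $u_l=Yv_l/\sqrt n$ are orthonormal, and set
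$$\Gamma(x)=\big((v_l^\top\xi)_l,\ (\zeta_j(x))_j\big).$$

**Lemma D.1.** *We have $\bar f(S,b,x)=F_T(\Gamma(x))$ for a polynomial $F_T$ whose degree and number of variables are bounded in terms of $k$.*

*Proof.* In the weak case this is Lemma A.2(ii). In the strong case, (3) gives $S^jb\in\mathcal V$ for $j<k$. For $j\le k-2$, the symmetric matrix $(S/d)^j-\Sigma^j$ has range in $\mathcal K$, and $\Sigma^jc_-\in\mathcal K$. So $x^\top(S/d)^jx-\xi^\top\Sigma^j\xi$ is a quadratic polynomial in the $v_l^\top\xi$. Now apply Lemma A.2(ii). ∎

### D.4 The cost of matching the linear statistics

Let $\tau=\kappa\sum_l(v_l^\top w_2)u_l$, which does not depend on the choice of basis. Set $\tau=0$ if $T$ is not good.

**Lemma D.2.** $\|\tau\|^2\le C\,\Xi=o(\log d)$.

*Proof.* For good $T$, $\|\tau\|$ is the maximum of $\kappa v^\top w_2$ over $v\in\mathcal V$ with $\|Yv\|^2=n$. Write such a vector as
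$$v=\sum_{a=1}^2\sum_{j<k}t_{a,j}(\Sigma-I)^jw_a.$$
Since $Y(\Sigma-I)^j=\alpha^{j/2}\Omega^jY$, condition (G2) gives
$$|t_{a,j}|\,\|w_a\|\le C\alpha^{-j/2}.\tag{6}$$
By (3), the top coefficients have the form $(t_{1,k-1},t_{2,k-1})=t(\beta,\sigma)$.

We bound the contributions to $\kappa v^\top w_2$, using $\kappa\|w_2\|\le C\alpha^{-1/2}$ and $\|\Sigma-I\|\le C$.

- The terms with $j\le k-2$ contribute at most $C\alpha^{-(k-1)/2}\le C\sqrt\Xi$.
- By (G3), the term $(1,k-1)$ contributes at most $C\kappa\,\alpha^{-(k-1)/2}\log d=o(1)$.
- The term $(2,k-1)$ contributes at most $C\alpha^{-1/2}|t|\sqrt d$.

If $k=1$, then (6) gives $|t|\sqrt d\le C$ and we are done. Otherwise it remains to show that
$$|t|\sqrt d\le C\alpha^{-(k-2)/2}/(1\wedge s).\tag{7}$$
In the strong case $\|w_1\|^2\ge d/(2\alpha)$, so (7) follows from (6) with $(a,j)=(1,k-1)$.

In the weak case, put $\bar b=\beta w_1+\sigma w_2$ and write
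$$v=\big[t(S/d-I)^{k-1}+t'(S/d-I)^{k-2}+\cdots\big]\bar b.$$
Expanding with (3) gives
$$t_{1,k-2}=t'\beta+t\,w_1^\top\bar b/d,\qquad t_{2,k-2}=t'\sigma+t\,w_2^\top\bar b/d.$$
Eliminating $t'$, and using (G3) and $s\ge1/\log d$, we obtain
$$\sigma t_{1,k-2}-\beta t_{2,k-2}=\frac td\Big[\beta\sigma\big(\|w_1\|^2-\|w_2\|^2\big)+(\sigma^2-\beta^2)w_1^\top w_2\Big]=(1+o(1))\,t\beta\sigma s.$$
By (6), the left side is at most $C\alpha^{-(k-2)/2}/\sqrt d$ in absolute value. This proves (7). ∎

### D.5 The coupling

Let $g\sim\mathsf N(0,I_n)$ be independent of $T$, and define
$$\theta^-=\frac g{\|g\|},\qquad\theta^+=\frac{g-\tau}{\|g-\tau\|},\qquad x^\pm=c_\pm+\gamma_\pm Y^\top\theta^\pm.$$

**Lemma D.3.** $\mathbb P\big(\bar f(x^+)>0>\bar f(x^-)\big)\to0$.

*Proof.* It suffices to prove this conditionally, along an arbitrary sequence of good $T$. We first show that
$$\Gamma(x^\pm)=\Gamma_0+o_P(1),\qquad\Gamma_0:=\big((u_l^\top g)_l,\ (g^\top\Psi_jg/\sqrt n)_j\big).\tag{8}$$
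For the linear statistics, the definition of $\tau$ and Lemma D.2 give
$$v_l^\top(x^+-c_-)=u_l^\top\tau+\frac{\gamma_+\sqrt n}{\|g-\tau\|}\,u_l^\top(g-\tau)=u_l^\top g+o_P(1).$$
The same computation without $\tau$ applies to $x^-$.

For the quadratic statistics, note that $\|Y\|/\sqrt n$, $\|\tau\|$, $\kappa\|w_2\|$ and $\|\phi_j(\Sigma)\|$ are all at most $d^{o(1)}$. In particular, for every deterministic vector $v$,
$$v^\top Y^\top\theta^\pm=O_P\big(d^{o(1)}\|v\|\big).\tag{9}$$
In the strong case, (9) shows that replacing $\xi$ by $\gamma_\pm Y^\top\theta^\pm$ changes $\xi^\top\phi_j(\Sigma)\xi$ by $O_P(d^{o(1)})$.

In the weak case with $L\ge2$, we have $R^2=s/\alpha\le\log^2d$. Hence $\|c_\pm\|\le d^{o(1)}$, and $\phi_j(S/d)-\phi_j(\Sigma)$ has bounded rank and norm at most $d^{o(1)}$. By (9), replacing $S/d$ by $\Sigma$ and $x^\pm$ by $\gamma_\pm Y^\top\theta^\pm$ again changes the quadratic form by $O_P(d^{o(1)})$.

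These errors vanish after multiplication by $\sqrt n/d$. By (5) and $\gamma_\pm=1-O(1/n)$,
$$\zeta_j(x^\pm)=\sqrt n\,(\theta^\pm)^\top\Psi_j\theta^\pm+o_P(1)=g^\top\Psi_jg/\sqrt n+o_P(1).$$
The last step uses $\operatorname{tr}\Psi_j=0$, $\|\Psi_j\|\le C$ and Lemma D.2. This proves (8).

Next, let $w$ and $\Psi$ be linear combinations, with fixed coefficients, of the $u_l$ and of the $\Psi_j$. Gaussian integration gives
$$\mathbb E\,e^{w^\top g+g^\top\Psi g/\sqrt n}=\frac{\exp\big(\frac12w^\top(I-2\Psi/\sqrt n)^{-1}w\big)}{\det(I-2\Psi/\sqrt n)^{1/2}}=\exp\Big(\frac{\|w\|^2}2+\frac{\operatorname{tr}\Psi^2}n+o(1)\Big).$$
By (G1), $n^{-1}\operatorname{tr}(\Psi_j\Psi_{j'})\to\operatorname{Cov}_{\mathcal L}(\omega^j,\omega^{j'})$. This matrix is positive definite because $\mathcal L$ has infinite support. So along any subsequence of constant dimension, $\Gamma_0$ converges in law to a nondegenerate Gaussian vector $Z$.

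If $F_T=0$, the event in the lemma is empty. Otherwise, rescale $F_T$ so that its coefficient vector has norm one. Every subsequence has a further subsequence on which $F_T\to F\ne0$. Along it,
$$\big(F_T(\Gamma(x^+)),\,F_T(\Gamma(x^-))\big)\Rightarrow\big(F(Z),F(Z)\big).$$
Since $F(Z)\ne0$ almost surely, the probability of opposite signs tends to zero. ∎

### D.6 Completing the lower bound

The map $T\mapsto(Uw_1,Uw_2,YU^\top)$ preserves the law of $T$, goodness, and $\tau$. So the laws of $(S,b,x^+)$ and $(S,b,x^-)$ are invariant under $O(d)$. Lemmas D.3 and A.2(i) give
$$1-o(1)\le\mathbb P(\bar f(x^+)\le0)+\mathbb P(\bar f(x^-)\ge0)\le C_k\big[\mathbb P(f(x^+)\le0)+\mathbb P(f(x^-)\ge0)\big].$$

We have $\mathbb P(f(x^-)\ge0\mid T)=\varepsilon_-(T)$. The density of $g-\tau$ with respect to the law of $g$ has second moment $e^{\|\tau\|^2}$. By the Cauchy–Schwarz inequality and Lemma D.2,
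$$\mathbb P(f(x^+)\le0\mid T)\le e^{\|\tau\|^2/2}\sqrt{\varepsilon_+(T)}\le d^{o(1)}\sqrt{\varepsilon_+(T)}.$$
Since $M\ge d/\log d$, both conditional probabilities tend to zero uniformly on the event $\{\varepsilon(T)\le M^{-1/2}\}$. Therefore
$$\mathbb P\big(\varepsilon(T)>M^{-1/2}\big)\ge\frac1{2C_k}-o(1).$$
On this last event, Lemma B.1 gives $\mathbb P(\mathsf{Mem}\mid T)\le CM^{-1/2}$. Hence $\limsup\mathbb P(\mathsf{Mem})\le1-1/(2C_k)$, which proves (a). ∎
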